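# Short Proofs of Global Convergence for Natural Actor-Critic with a Neural Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Ganesh, Chen, Mondal and Aggarwal bound the optimality gap of Natural Actor-Critic with Data Drop (NAC-DD) after $\tilde{\mathcal O}(\epsilon^{-2})$ Markovian samples. We give two short, self-contained arguments. The first derives their bound in about a page from one Pythagorean inequality. It shows that the network-width term is large enough for the bound to hold at every policy in the class. The second proves the $\tilde{\mathcal O}(\epsilon^{-2})$ rate without using that slack, for any nearly linear critic. It treats both inner loops with one martingale lemma, needs no smoothness of the return, and improves the factor $t_{\rm mix}\log^3$ to $\sqrt{t_{\rm mix}}\log^2$. We also make explicit a comparison of sampling distributions that the original proof uses tacitly, and show that it cannot be omitted in general.

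## 1 INTRODUCTION

An actor-critic method improves a policy using value estimates learned from correlated data. For multi-layer neural critics, Gaur et al. [2024] obtained a sample complexity of $\tilde{\mathcal O}(\epsilon^{-3})$. Ganesh et al. [2025a], called GCMA below, lowered it to $\tilde{\mathcal O}(\epsilon^{-2})$. Their Theorem 1 bounds the average expected optimality gap of NAC-DD by

$$
\mathcal O\left(\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+\frac{\sqrt{\epsilon_{\rm app}}}{1-\gamma}+\frac{t_{\rm mix}\log^3\frac1{\epsilon\delta}}{(1-\gamma)^3}\,\epsilon+\frac{1}{m^{1/4}(1-\gamma)^{1/2}}\right).\tag{1}
$$

This holds with probability $1-2\delta-2Le^{-Cm}$ over the initialization of a critic of width $m$ and depth $L$. Their proof has eleven lemmas and tracks the bias and mean-square error of two nested estimators. We ask:

*How much of this analysis is needed for (1), and how much for the rate that (1) is meant to express?*

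The bound itself needs no analysis of the inner loops. The rate needs one lemma about them, applied twice.

### 1.1 RELATED WORKS

**Policy Gradient Approaches:** The Kullback–Leibler potential in our second proof comes from Agarwal et al. [2021] and Liu et al. [2020]. Mondal and Aggarwal [2024] observed that only the bias of the update enters it at first order. Inequality (7) below is the usual route to weak gradient domination [Ding et al., 2022].

Naskar et al. [2026] recently showed that, when the policy assumptions hold on the *whole* Euclidean space, every policy is $\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$-optimal. This settles that special case of (1). We reproduce their argument in Section 5.4 and do not claim to improve it. It does not apply to a general parameter set, which GCMA allow.

**Actor-Critic Approaches:** For a general parameter set, the only earlier argument for (1) that we know is GCMA's. It imports a stochastic approximation theorem from Ganesh et al. [2025b], network estimates from Ke et al. [2024], and smoothness of the return. Naskar and Aggarwal [2026] control the bias of a projected neural critic by changing the algorithm.

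**Policy Evaluation:** Lemma 1 refines the Pythagorean argument of Tsitsiklis and Van Roy [1997]. Ollivier [2018] used the related idea that policy gradient bias depends only on a seminorm of the critic error. Unrolling a linear recursion around its mean matrix is classical [Polyak and Juditsky, 1992], and Dalal et al. [2018] combine such an expansion with martingale concentration for temporal difference (TD) learning.

### 1.2 MAIN CONTRIBUTIONS AND CHALLENGES

Theorem 1 gives (1) with the stated powers of $m$ and $1-\gamma$, and without its third term. The reason is that an action-value function close to a bounded function has a small advantage. The proof also uses that GCMA's eigenvalue assumption forces $\lambda_0=\mathcal O(1/m)$, while their hidden constant depends on $\lambda_0$.

Since this makes (1) a weak statement about the algorithm, we also prove Theorem 2, whose last term vanishes with the critic's linearization error. Here the main obstacle is the bias caused by projection. We show that the projection never acts, outside an event of negligible probability. Each inner loop then outputs its target, plus a centered sum, plus a small remainder. A comparison of policies replaces the analysis of convergence to stationary points.

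Two points in GCMA's statement need repair: a misplaced factor $1-\gamma$ in Assumption 5, and a tacit change of measure. Section 4 explains both.

## 2 SETUP

Consider a Markov decision process $(\mathcal S,\mathcal A,r,P,\rho,\gamma)$ with rewards in $[0,1]$, and write $z=(s,a)$. A policy $\pi_\theta$, with $\theta\in\Theta\subseteq\mathbb R^p$, has return $J(\theta)$, value functions $Q^\theta,V^\theta$, and advantage $A^\theta=Q^\theta-V^\theta$. An optimal policy $\pi^*$ has value function $V^*$ and return $J^*$. Put $\Delta(\theta)=J^*-J(\theta)\le 1/(1-\gamma)$.

**Assumption 1.** Every $\pi_\theta$ induces an ergodic state chain.

Let $d_\theta$ be the stationary law of $z$. Let $\nu_\theta=(1-\gamma)\sum_t\gamma^t\Pr(z_t\in\cdot)$ be the discounted occupancy from $\rho$, and $\nu^*$ that of $\pi^*$. The law $\nu_\theta$ is stationary for the restart kernel $\widetilde P=\gamma P+(1-\gamma)\rho$. After $t_{\rm mix}$ steps, both state chains are within total variation $1/4$ of stationarity, uniformly over $\theta$ and the starting state. Define

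$$\chi=\sup_{\theta\in\Theta}\|\mathrm d\nu_\theta/\mathrm d d_\theta\|_\infty .$$

When $\theta$ is fixed we drop it from subscripts. We write $\langle\cdot,\cdot\rangle_d$ and $\|\cdot\|_d$ for the inner product and norm of $L^2(d)$, and set

$$\bar f(s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}f(s,a),\qquad Pf(z)=\mathbb E[f(z')\mid z],$$

where $z'$ is the next state-action pair. Since $Pf=P\bar f$, Jensen's inequality and stationarity give

$$\|Pf\|_d\le\|\bar f\|_d\le\|f\|_d.\tag{2}$$

The score $\psi=\nabla_\theta\log\pi_\theta$ satisfies $\bar\psi=0$. Define

$$F=\mathbb E_\nu[\psi\psi^\top],\qquad Nf=F^{-1}\mathbb E_\nu[f\psi],\qquad w=NQ^\theta=NA^\theta .$$

By the policy gradient theorem, $w=(1-\gamma)F^{-1}\nabla J(\theta)$.

## 3 NATURAL ACTOR–CRITIC WITH DATA DROP

The critic is the network

$$x^{(0)}=\phi(z)\in\mathbb R^n,\qquad x^{(l)}=\frac{\sigma(W_lx^{(l-1)})}{\sqrt m},\qquad Q(z;\zeta)=\frac{b^\top x^{(L)}}{\sqrt m},$$

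with parameter vector $\zeta=(W_1,\dots,W_L)$. We take $\|\phi\|\le1$, a normalization that GCMA inherit from Ke et al. [2024]. The initial parameter $\zeta_0$ has independent standard Gaussian entries, and $b\in\{\pm1\}^m$ is drawn once and frozen. All expectations are conditional on this initialization.

**Assumption 2.** The activation $\sigma$ is $L_1$-Lipschitz, and $\sigma'$ is $L_2$-Lipschitz.

Let $S_R$ be the closed ball of radius $R$ about $\zeta_0$, with projection $\Pi_R$. The linearized critic is

$$\widehat Q_\zeta(z)=Q(z;\zeta_0)+\Phi(z)^\top(\zeta-\zeta_0),\qquad \Phi(z)=\nabla_\zeta Q(z;\zeta_0).$$

### 3.1 ALGORITHMIC DESCRIPTION

Set
$$K=\lceil1/\epsilon\rceil,\qquad M=2t_{\rm mix}\lfloor\log_2(1/\epsilon)\rfloor,\qquad H=\lceil 1/(M\epsilon)\rceil.$$
Epoch $k<K$ runs $\pi_{\theta_k}$ for two phases, each with $H$ blocks of $M$ steps. From block $h$ it keeps the first pair $z_h$ and, in the first phase, its successor $z_h'$.

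**Critic phase** (kernel $P$, starting from $\zeta_0$):
$$\zeta_{h+1}=\Pi_R\Big(\zeta_h-\beta\big[Q(z_h;\zeta_h)-r(z_h)-\gamma Q(z_h';\zeta_h)\big]\nabla_\zeta Q(z_h;\zeta_h)\Big).$$

**Natural policy gradient (NPG) phase** (kernel $\widetilde P$, starting from $\omega_0=0$):
$$\omega_{h+1}=\omega_h-\eta\big[\psi(z_h)^\top\omega_h-Q(z_h;\zeta_H)\big]\psi(z_h).$$

The epoch ends with $\theta_{k+1}=\theta_k+\alpha\omega_H$. This update is unprojected. As in GCMA's proof, the iterates and the segments joining them are therefore understood to lie in $\Theta$.

## 4 SAMPLE COMPLEXITY OF THE ALGORITHM

We keep GCMA's numbering. Each assumption is imposed for all $\theta\in\Theta$.

**Assumption 3.** $\min_{\zeta\in S_R}\|Q^\theta-\widehat Q_\zeta\|_d^2\le\epsilon_{\rm app}$.

**Assumption 4.** $\mathbb E_d[\Phi\Phi^\top]\succeq\lambda_0I$, with $\lambda_0>0$.

**Assumption 5.** $\mathbb E_{\nu^*}[(A^\theta-w^\top\psi)^2]\le\epsilon_{\rm bias}$.

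**Assumption 6.** The score is bounded in norm by $G_1$ and is $G_2$-Lipschitz in $\theta$.

**Assumption 7.** $F\succeq\mu I$, with $\mu>0$.

**Comments on Assumptions 3–4:** GCMA define $\epsilon_{\rm app}$ under $d$, but their inequality (64) applies it to samples from $\nu$. They thus treat $\chi$ as a constant. We keep $\chi$ visible, and Section 7 shows that (1) can fail without it. They print Assumption 4 under $\nu$ and use it under $d$. The former version implies ours with $\lambda_0/\chi$, and Section 5 works unchanged with either.

**Comments on Assumption 5:** This is the condition of Liu et al. [2020], whom GCMA cite for it. GCMA print the factor $1-\gamma$ on $A^\theta$ rather than on $F^{-1}\nabla J$. We read this as a misprint, since otherwise the error would not vanish for softmax policies, as they say it does. The placement affects only powers of $1-\gamma$.

**Theorem 1** (GCMA's bound)**.** *Let Assumptions 1–7 hold, and suppose that $\chi<\infty$ or $\Theta=\mathbb R^p$. With probability at least $1-Le^{-m/2}$, every $\theta\in\Theta$ satisfies*

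$$\Delta(\theta)\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+C\left(\frac{\sqrt{\epsilon_{\rm app}}}{1-\gamma}+\frac1{m^{1/4}(1-\gamma)^{1/2}}\right).\tag{3}$$

*In particular, $J^*-\frac1K\sum_{k<K}\mathbb EJ(\theta_k)$ is bounded by (1). The constant $C$ depends only on $G_1,\mu,\lambda_0,R,\chi,L,n,\sigma$. If $\Theta=\mathbb R^p$, one may take $C=0$.*

GCMA's constant also depends on $\lambda_0$ and $R$. Their Lemma 5 puts a factor $\lambda_0^{-1/2}$ in the width term, and their Lemma 6 treats $R$ as $\mathcal O(1)$.

Our second theorem allows any continuously differentiable critic such that, for some $C_0\ge1$, all $z$ and all $\zeta\in S_R$,

$$|Q(z;\zeta_0)|\le C_0,\qquad\|\nabla_\zeta Q(z;\zeta)\|\le C_0,\qquad\|\nabla_\zeta Q(z;\zeta)-\Phi(z)\|\le\epsilon_{\rm lin}.\tag{4}$$

Let $\zeta_*$ be the TD fixed point of $\pi_\theta$, that is, the solution of

$$\mathbb E_d\big[(\widehat Q_\zeta-r-\gamma P\widehat Q_\zeta)\Phi\big]=0.\tag{5}$$

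Call $R\ge1$ *admissible* if $\zeta_*\in S_{R/4}$ for all $\theta\in\Theta$. By Lemma 5, $\zeta_*$ is unique and the radius $R_\gamma=12C_0/((1-\gamma)\sqrt{\lambda_0})$ is admissible.

**Theorem 2.** *Let Assumptions 1 and 3–7 and condition (4) hold, with $R$ admissible and $\chi<\infty$. Put $\ell=\log(1/\epsilon)$ and $D_0=\mathbb E_{s\sim\nu^*}\mathrm{KL}(\pi^*(\cdot|s)\|\pi_{\theta_0}(\cdot|s))$. Choose*

$$\beta=\frac{4\log H}{(1-\gamma)\lambda_0H},\qquad\eta=\frac{4\log H}{\mu H},\qquad\alpha=\frac{1-\gamma}{R\sqrt{t_{\rm mix}}\,\ell^2}.$$

*Then, for $\epsilon\le\epsilon_0$,*

$$\frac1K\sum_{k<K}\mathbb E\Delta(\theta_k)\le\frac{2\sqrt{\epsilon_{\rm bias}}+C\sqrt{\chi\epsilon_{\rm app}}}{1-\gamma}+\frac{CR}{(1-\gamma)^2}\Big((1+D_0)\sqrt{t_{\rm mix}}\,\ell^2\epsilon+\epsilon_{\rm lin}\Big).\tag{6}$$

*Here $C\ge1$ depends only on $G_1,G_2,\mu,\lambda_0,C_0$. The threshold $\epsilon_0$ depends only on these, $\gamma$ and $t_{\rm mix}$.*

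For the network, (6) holds with $\epsilon_{\rm lin}=2C_0/\sqrt m$ on the event of Lemma 2. If $R\le\sqrt m$, that lemma gives (4). Otherwise the right side of (6) exceeds $1/(1-\gamma)$.

With $R=R_\gamma$, the rate term is $\mathcal O(\sqrt{t_{\rm mix}}\,\ell^2\epsilon/(1-\gamma)^3)$, which improves on (1). The width term is $\mathcal O(m^{-1/2}(1-\gamma)^{-3})$, which is better in $m$ and worse in $1-\gamma$. Theorem 1 supplies the exact form (1).

## 5 PROOF OF THEOREM 1

Fix $\theta\in\Theta$. We bound the gap by $w$, then $w$ by the advantage, and then the advantage by the size of the critic.

### 5.1 POLICY ANALYSIS

The performance difference lemma [Kakade and Langford, 2002] states that $(1-\gamma)\Delta(\theta)=\mathbb E_{\nu^*}A^\theta$. Hence Assumptions 5 and 6 give

$$(1-\gamma)\Delta(\theta)\le\sqrt{\epsilon_{\rm bias}}+w^\top\mathbb E_{\nu^*}\psi\le\sqrt{\epsilon_{\rm bias}}+G_1\|w\|.\tag{7}$$

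### 5.2 NPG ANALYSIS

Let $x=Nf$. Since $\bar\psi=0$, we have $x^\top Fx=\mathbb E_\nu[(f-\bar f)\,x^\top\psi]$. Cauchy–Schwarz and Assumption 7 yield

$$\sqrt\mu\,\|Nf\|\le\|f-\bar f\|_{L^2(\nu)}\le\min\big\{\|f\|_\infty,\ \sqrt\chi\,\|f-\bar f\|_d\big\}.\tag{8}$$

### 5.3 CRITIC ANALYSIS

**Lemma 1.** *For all bounded $f$ and $q$,*
$$\|f-\bar f\|_d^2\le\|f-q\|_d^2+2\langle q,f-\gamma Pf\rangle_d.$$

*Proof.* Put $y=f-\gamma Pf$. By Pythagoras and (2),
$$\|f-\bar f\|_d^2=\|f\|_d^2-\|\bar f\|_d^2\le\|f\|_d^2-\|f-y\|_d^2=2\langle f,y\rangle_d-\|y\|_d^2.$$
Now use $2\langle f-q,y\rangle_d-\|y\|_d^2\le\|f-q\|_d^2$. ∎

**Lemma 2.** *There is $C_0\ge1$, depending only on $L,n,\sigma$, such that with probability at least $1-Le^{-m/2}$,*
$$|Q(z;\zeta)|\le C_0,\qquad\|\nabla_\zeta Q(z;\zeta)\|\le C_0/\sqrt m\qquad\text{for all }z\text{ and all }\zeta\in S_{\sqrt m}.$$

*Proof.* An $m\times j$ standard Gaussian matrix has operator norm above $\sqrt m+\sqrt j+t$ with probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001, Theorem II.13]. Take $t=\sqrt m$. With the stated probability, all $\|W_l\|\le c\sqrt m$ throughout $S_{\sqrt m}$, where $c=3+\sqrt n$.

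Then $\|x^{(l)}\|\le|\sigma(0)|+cL_1\|x^{(l-1)}\|$, so every layer is bounded, and $|Q|\le\|x^{(L)}\|$. The derivative of $x^{(l)}$ has norm at most $cL_1$ with respect to $x^{(l-1)}$, and at most $L_1\|x^{(l-1)}\|/\sqrt m$ with respect to $W_l$. The chain rule gives the gradient bound. ∎

### 5.4 COMPLETING THE PROOF

Suppose $\chi<\infty$. Let $q=\widehat Q_\zeta$ attain the minimum in Assumption 3. By Lemma 2, $|q|\le U:=C_0(1+R)$. The Bellman equation reads $Q^\theta-\gamma PQ^\theta=r$, so stationarity gives
$$\mathbb E_dr=(1-\gamma)\mathbb E_dQ^\theta\le(1-\gamma)(U+\sqrt{\epsilon_{\rm app}}).$$
Apply Lemma 1 with $f=Q^\theta$. Since $r\ge0$,
$$\|A^\theta\|_d^2\le\epsilon_{\rm app}+2U\,\mathbb E_dr\le\Big(\sqrt{\epsilon_{\rm app}}+U\sqrt{2(1-\gamma)}\Big)^2.$$
By (7) and (8),
$$\Delta(\theta)\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+G_1\sqrt{\frac\chi\mu}\left(\frac{\sqrt{\epsilon_{\rm app}}}{1-\gamma}+\frac{\sqrt2\,U}{\sqrt{1-\gamma}}\right).$$
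Assumption 4 and Lemma 2 imply $\lambda_0\le C_0^2/m$. Hence $U\le U(C_0^2/\lambda_0)^{1/4}m^{-1/4}$, which proves (3).

Suppose instead that $\Theta=\mathbb R^p$. We follow Naskar et al. [2026], with a quadratic penalty in place of Ekeland's principle. For $t>0$, let $\vartheta$ minimize $J(\cdot)+t\|\cdot-\theta\|^2$. Then $J(\vartheta)\le J(\theta)$ and $\|\nabla J(\vartheta)\|=2t\|\vartheta-\theta\|\le2\sqrt{t/(1-\gamma)}$. Applying (7) at $\vartheta$ gives
$$\Delta(\theta)\le\Delta(\vartheta)\le\frac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+\frac{2G_1}{\mu}\sqrt{\frac t{1-\gamma}}.$$
Let $t\to0$. ∎

## 6 PROOF OUTLINE FOR THEOREM 2

We state four lemmas here and prove them in the appendices. From now on, $C$ and the constants in $\lesssim$ depend only on $G_1,G_2,\mu,\lambda_0,C_0$. For a random vector, $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### 6.1 POLICY UPDATE ANALYSIS

The potential argument produces a term $\alpha\|w\|^2$. The next lemma absorbs it into the gap. It plays the role of the self-bounding inequality for smooth losses [Srebro et al., 2010], but does not use smoothness.

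**Lemma 3.** $\displaystyle\|w\|^2\le\frac{16G_1^2}{\mu^2(1-\gamma)}\,\Delta(\theta)$.

### 6.2 NPG ANALYSIS

**Lemma 4.** *In the setting of Theorem 2, condition on the history before an epoch. Then $\omega_H=w+\xi+\varrho$, where $\mathbb E\xi=0$ and*
$$\|\xi\|_{L^2}^2\le\mathcal V:=\frac{CR^2t_{\rm mix}\ell^4\epsilon}{(1-\gamma)^2},\qquad\|\varrho\|_{L^2}\le\mathcal B:=\sqrt{\frac{\chi\epsilon_{\rm app}}\mu}+\frac{CR(\epsilon_{\rm lin}+\epsilon)}{1-\gamma}.$$

### 6.3 CRITIC ANALYSIS

**Lemma 5.** *Equation (5) has a unique solution $\zeta_*$, and $\|\zeta_*-\zeta_0\|\le R_\gamma/4$. Its left side equals $\Gamma(\zeta-\zeta_*)$, where $\|\Gamma\|\le2C_0^2$ and $u^\top\Gamma u\ge(1-\gamma)\lambda_0\|u\|^2$ for all $u$. The error $e=\widehat Q_{\zeta_*}-Q^\theta$ satisfies $\|e-\bar e\|_d^2\le\epsilon_{\rm app}$.*

The last bound loses no factor of $1-\gamma$. The following lemma handles both inner loops.

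**Lemma 6.** *Let $\Pi$ project onto the ball of radius $R$ about $x_0$, and let $\|x_*-x_0\|\le R/4$. Let $\Gamma$ satisfy $\|\Gamma\|\le G/R$ and $u^\top\Gamma u\ge\lambda\|u\|^2$ for all $u$, where $\lambda>0$. Consider*
$$x_{h+1}=\Pi(x_h-\beta g_h),\qquad\beta=\frac{4\log H}{\lambda H},$$
*where $g_h$ is $\mathcal F_{h+1}$-measurable for a filtration $(\mathcal F_h)$, and $\|g_h\|\le G$. Suppose that*
$$\big\|\mathbb E[g_h\mid\mathcal F_h]-\Gamma(x_h-x_*)\big\|\le\kappa\qquad(1\le h<H).$$
*If $H\ge3$ and $H\ge2560\,(G/(\lambda R))^2\log^2H$, then $x_H=x_*+\xi+\varrho$, with*
$$\mathbb E\xi=0,\qquad\|\xi\|_{L^2}^2\le\frac{16G^2\log H}{\lambda^2H},\qquad\|\varrho\|_{L^2}\le\frac{15}\lambda\Big(\kappa+\frac G{H^2}\Big).$$

## 7 NECESSITY OF THE CHANGE OF MEASURE

We show that (1) can fail on a proper subset $\Theta$ if its constant is independent of both $\chi$ and $\gamma$.

Fix $m\ge2$, $\gamma\ge1/2$ and $0<\tau\le1-\gamma$. Take states $\mathsf u,\mathsf v$, actions $1,\dots,m$, and initial state $\mathsf u$. Whatever the action, the chain leaves $\mathsf u$ with probability $1-\gamma$ and leaves $\mathsf v$ with probability $\tau$. The only nonzero reward is $r(\mathsf u,1)=1$.

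For $\theta\in\Theta=(-1,1)$, let $\pi_\theta(1|\mathsf u)=e^\theta/(1+e^\theta)$, with the other actions equally likely, and let $\pi_\theta(\cdot|\mathsf v)$ be uniform. Then $A^\theta=\psi$, so $\epsilon_{\rm bias}=0$. Since $\nu(\mathsf u)\ge1/2$, we may take $\mu=1/12$, and
$$\Delta(\theta)\ge\frac1{8(1-\gamma)}\qquad\text{for all }\theta\in\Theta.$$

For the critic take $L=n=1$, $\sigma=\tanh$, $\phi(\mathsf u,a)=0$ and $\phi(\mathsf v,a)=a/m$. The critic vanishes at $\mathsf u$ and the score vanishes at $\mathsf v$. Hence $\omega_H=0$, and the iterates stay at $\theta_0\in\Theta$.

The analytic functions $y\mapsto\tanh'(ya/m)$ have distinct exponential decay rates, so they are linearly independent. The vectors $\Phi(\mathsf v,a)$ therefore form a basis almost surely. As $d(\mathsf v)\ge1/2$ and $\nu(\mathsf v)\ge1/5$, Assumption 4 holds under either law with $\lambda_0$ independent of $\gamma$ and $\tau$.

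Moreover, some $\zeta$ independent of $\gamma$ and $\tau$ has $\widehat Q_\zeta\equiv0$, and it solves (5). Fix an admissible $R$ accordingly. As $\tau\to0$, both $d(\mathsf u)$ and $Q^\theta(\mathsf v,\cdot)\le\tau/(1-\gamma)^2$ tend to zero, so $\epsilon_{\rm app}\to0$.

For small $\tau$ and $\epsilon$, the bound (1) is thus $\mathcal O((1-\gamma)^{-1/2})$. This is below the actual gap when $\gamma$ is close to $1$.

## 8 CONCLUSIONS

GCMA's bound follows from weak gradient domination, a Pythagorean inequality and an elementary network estimate. The $\tilde{\mathcal O}(\epsilon^{-2})$ rate for a nearly linear critic needs two more ideas: a comparison of policies and one unrolled linear recursion. The network scaling and Assumption 4 still force $\lambda_0=\mathcal O(1/m)$. Consequently, neither GCMA's bound nor ours shows that widening this particular network drives the width term to zero.

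## A CRITIC ANALYSIS

### A.1 PROOF OF LEMMA 5

The left side of (5) is affine in $\zeta$, with linear part $\Gamma=\mathbb E_d[\Phi(\Phi-\gamma P\Phi)^\top]$. By (4), $\|\Gamma\|\le2C_0^2$. For $f=\Phi^\top u$, inequality (2) and Assumption 4 give
$$u^\top\Gamma u=\langle f,f-\gamma Pf\rangle_d\ge(1-\gamma)\|f\|_d^2\ge(1-\gamma)\lambda_0\|u\|^2.$$
So $\zeta_*$ exists and is unique. Taking $u=\zeta_*-\zeta_0$ and using (5),
$$(1-\gamma)\|f\|_d^2\le\langle f,\ r+\gamma P\widehat Q_{\zeta_0}-\widehat Q_{\zeta_0}\rangle_d\le3C_0\|f\|_d.$$
Hence $\|u\|\le\|f\|_d/\sqrt{\lambda_0}\le R_\gamma/4$.

By (5) and the Bellman equation, $e-\gamma Pe$ is orthogonal to every function $\Phi^\top u$. Let $\zeta$ attain the minimum in Assumption 3. Then $q=\widehat Q_{\zeta_*}-\widehat Q_\zeta$ is such a function, and Lemma 1 gives $\|e-\bar e\|_d^2\le\|e-q\|_d^2\le\epsilon_{\rm app}$. ∎

### A.2 PROOF OF LEMMA 6

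We use the vector Azuma inequality [Pinelis, 1994, Theorem 3.5]: martingale differences in a Euclidean space with $\|X_j\|\le c_j$ satisfy
$$\Pr\Big(\Big\|\sum_j X_j\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_j c_j^2}\Big).$$

Always $\|x_H-x_*\|\le5R/4$, so $\xi=0$ works if $\kappa>\lambda R/12$. Assume $\kappa\le\lambda R/12$.

Since $\lambda\le\|\Gamma\|\le G/R$, the condition on $H$ gives $\beta\|\Gamma\|^2\le\lambda$ and $\beta G\le R/12$. Thus $\|x_1-x_*\|\le R/3$. Also $B=I-\beta\Gamma$ satisfies $\|B\|^2\le1-2\beta\lambda+\beta^2\|\Gamma\|^2\le1-\beta\lambda$. Therefore
$$\beta\sum_{j\ge0}\|B\|^j\le\frac2\lambda,\qquad\beta\sum_{j\ge0}\|B\|^{2j}\le\frac1\lambda,\qquad\|B\|^{H-1}\le\frac3{H^2}.$$

For $j\ge1$, write $g_j=\Gamma(x_j-x_*)+n_j+\delta_j$, where $n_j=g_j-\mathbb E[g_j\mid\mathcal F_j]$ and $\|\delta_j\|\le\kappa$. Define
$$\xi_h=-\beta\sum_{j=1}^{h-1}B^{h-1-j}n_j.$$
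For fixed $h$, the summands are martingale differences with
$$\sum_j c_j^2\le\frac{4\beta G^2}\lambda=\frac{16G^2\log H}{\lambda^2H}.$$
So $\xi:=\xi_H$ has the claimed mean and second moment. By Azuma's inequality, $\Pr(\|\xi_h\|\ge R/4)\le2H^{-5}$. Hence the event $\mathcal E=\{\max_{h\le H}\|\xi_h\|\le R/4\}$ has probability at least $1-2H^{-4}$.

On $\mathcal E$, we claim that for $1\le h\le H$,
$$x_h-x_*=B^{h-1}(x_1-x_*)+\xi_h-\beta\sum_{j=1}^{h-1}B^{h-1-j}\delta_j.\tag{9}$$
This is clear for $h=1$. If it holds at $h$, then $x_h-\beta g_h-x_*$ equals the right side at $h+1$. That side has norm at most $R/3+R/4+R/6=3R/4$. So $x_h-\beta g_h$ lies in the ball, the projection does not act, and (9) holds at $h+1$.

Put $\varrho=x_H-x_*-\xi$. On $\mathcal E$, (9) gives $\|\varrho\|\le R/H^2+2\kappa/\lambda$. Everywhere, $\|\varrho\|\le5R/4+4G/\lambda\le6G/\lambda$. Hence
$$\|\varrho\|_{L^2}\le\frac R{H^2}+\frac{2\kappa}\lambda+\frac{6\sqrt2\,G}{\lambda H^2}\le\frac{15}\lambda\Big(\kappa+\frac G{H^2}\Big).\qquad∎$$

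## B PROOF OF LEMMA 4

After $jt_{\rm mix}$ steps, each chain is within total variation $2^{-j}$ of stationarity [Levin and Peres, 2017, Section 4.5]. At least $M-2$ steps separate consecutive kept samples. Let $\mathcal F_h$ be the history through kept sample $h-1$ of the current phase. For $h\ge1$, the law of kept sample $h$ given $\mathcal F_h$ is then within $16\epsilon^2$ of its stationary law.

By (4) and $R\ge1$, on $S_R$ we have $|Q|,|\widehat Q|\le2C_0R$ and $|Q-\widehat Q|\le R\epsilon_{\rm lin}$. We take $\epsilon$ small enough that $H\le1/\epsilon$, that $\eta G_1^2\le1$, and that the condition on $H$ in Lemma 6 holds in both applications below.

**Critic phase.** The update direction has norm at most $G=5C_0^2R$. Replacing $Q$ and $\nabla_\zeta Q$ by $\widehat Q$ and $\Phi$ preserves this bound and changes the direction by at most $7C_0R\epsilon_{\rm lin}$. By Lemma 5, the linearized direction has stationary mean $\Gamma(\zeta_h-\zeta_*)$.

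Apply Lemma 6 with $\lambda=(1-\gamma)\lambda_0$ and $\kappa=7C_0R\epsilon_{\rm lin}+32G\epsilon^2$. It gives $\zeta_H=\zeta_*+\xi'+\varrho'$, where $\mathbb E\xi'=0$ and
$$\|\xi'\|_{L^2}^2\lesssim\frac{R^2\log H}{(1-\gamma)^2H},\qquad\|\varrho'\|_{L^2}\lesssim\frac{R(\epsilon_{\rm lin}+H^{-2})}{1-\gamma}.$$

**NPG phase.** Condition also on the critic phase. Since $\|I-\eta\psi\psi^\top\|\le1$, each step increases $\|\omega_h\|$ by at most $2\eta C_0G_1R$. The iterates therefore stay in the ball about $0$ of radius $R'=8C_0G_1R\log H/\mu$, and projecting onto it changes nothing.

The target $x_*=N\widehat Q_{\zeta_H}$ has norm at most $2C_0G_1R/\mu\le R'/4$. The update direction has norm at most $G'=2G_1^2R'$. Replacing $Q$ by $\widehat Q$ preserves this bound and makes the stationary mean $F(\omega_h-x_*)$.

Apply Lemma 6 with $R'$, $G'$, $\Gamma=F$, $\lambda=\mu$ and $\kappa=G_1R\epsilon_{\rm lin}+32G'\epsilon^2$. It gives $\omega_H=N\widehat Q_{\zeta_H}+\xi''+\varrho''$, where $\mathbb E\xi''=0$ and
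$$\|\xi''\|_{L^2}^2\lesssim\frac{R^2\log^3H}H,\qquad\|\varrho''\|_{L^2}\lesssim R\Big(\epsilon_{\rm lin}+\frac{\log H}{H^2}\Big).$$

**Combining the phases.** We have $\widehat Q_{\zeta_H}=Q^\theta+e+\Phi^\top(\xi'+\varrho')$. By linearity of $N$,
$$\omega_H=w+\underbrace{N(\Phi^\top\xi')+\xi''}_{\xi}+\underbrace{Ne+N(\Phi^\top\varrho')+\varrho''}_{\varrho}.$$
The linear map $u\mapsto N(\Phi^\top u)$ is fixed during the epoch, so $\mathbb E\xi=0$. By (8), its norm is at most $C_0/\sqrt\mu$. By (8) and Lemma 5, $\|Ne\|\le\sqrt{\chi\epsilon_{\rm app}/\mu}$. The stated bounds follow from $\log H\le\ell$, $1/H\le3t_{\rm mix}\ell\epsilon$, and $H^{-2}\log H\le\epsilon$ for small $\epsilon$. ∎

## C PROOF OF LEMMA 3 AND THEOREM 2

*Proof of Lemma 3.* Following $\pi_\theta$ for $t$ steps and $\pi^*$ afterwards earns
$$J(\theta)+\gamma^t\mathbb E[(V^*-V^\theta)(s_t)]\le J^*.$$
The positive part of the advantage satisfies $A^\theta_+\le V^*-V^\theta\le1/(1-\gamma)$. Hence
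$$\gamma^t\mathbb EA_+^\theta(z_t)\le\min\Big\{\Delta(\theta),\frac{\gamma^t}{1-\gamma}\Big\}\le\gamma^{t/2}\sqrt{\frac{\Delta(\theta)}{1-\gamma}}.$$
Sum over $t$ and multiply by $1-\gamma$. Since $\mathbb E_\nu A^\theta=0$, we get
$$\mathbb E_\nu|A^\theta|=2\mathbb E_\nu A^\theta_+\le4\sqrt{\Delta(\theta)/(1-\gamma)}.$$
Finally, $\|w\|\le(G_1/\mu)\mathbb E_\nu|A^\theta|$. ∎

*Proof of Theorem 2.* If $\mathcal B>1$, then $\Delta\le\mathcal B/(1-\gamma)$, which implies (6). Assume $\mathcal B\le1$.

Let $D_k=\mathbb E_{s\sim\nu^*}\mathrm{KL}(\pi^*(\cdot|s)\|\pi_{\theta_k}(\cdot|s))\ge0$. We may assume $D_0<\infty$. Because the score is $G_2$-Lipschitz,
$$D_{k+1}\le D_k-\alpha\,\omega_H^\top\mathbb E_{\nu^*}\psi+\tfrac12\alpha^2G_2\|\omega_H\|^2.$$
Take the expectation $\mathbb E_k$ given the history before epoch $k$. By (7) and Lemma 4,
$$(1-\gamma)\Delta(\theta_k)\le\frac{D_k-\mathbb E_kD_{k+1}}\alpha+\sqrt{\epsilon_{\rm bias}}+G_1\mathcal B+\tfrac32\alpha G_2\big(\|w\|^2+\mathcal V+\mathcal B^2\big).$$
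For small $\epsilon$, we have $\alpha\le1$ and $48G_1^2G_2\alpha\le\mu^2(1-\gamma)^2$. By Lemma 3, the term containing $\|w\|^2$ is then at most half the left side. Thus
$$\frac{1-\gamma}2\Delta(\theta_k)\le\frac{D_k-\mathbb E_kD_{k+1}}\alpha+\sqrt{\epsilon_{\rm bias}}+C(\mathcal B+\alpha\mathcal V).\tag{10}$$
Take expectations and average over $k<K$. The first term on the right telescopes to at most $D_0\epsilon/\alpha$. Our choice of $\alpha$ makes both $\epsilon/\alpha$ and $\alpha\mathcal V$ at most $CR\sqrt{t_{\rm mix}}\,\ell^2\epsilon/(1-\gamma)$. This proves (6). ∎

**Remark.** Suppose Assumption 6 holds on all of $\mathbb R^p$ and the other hypotheses hold only on $\Theta$. The iterates may then be allowed to leave $\Theta$. Summing (10) up to the first exit time $T$ bounds $\frac1K\mathbb E\sum_{k<\min(K,T)}\Delta(\theta_k)$ by the right side of (6).
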